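# Complete Lie-Bäcklund Atlases and Global Time-Varying Flat Outputs with Auxiliary Inputs, and Application to Global Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flat system usually needs several flat outputs, each subject to inequalities on its derivatives. We characterize when all these restrictions can be removed, allowing finitely many auxiliary inputs and smooth time-varying transformations of locally finite order. Call a Lie-Bäcklund chart *complete* if its flat output may follow any curve. We prove that, in this setting, a system is globally equivalent to the free motion of a point in an open subset of a Euclidean space if, and only if, it has an atlas of complete charts of finite type. The open subset may be any one that is homotopy equivalent to the set of admissible states and inputs. Such systems are therefore classified by homotopy type, and their global motion planning reduces to drawing an arbitrary curve in a fixed open set. We apply the result to linear systems with forbidden inputs, to the moving car without steering bound and to the quadrotor with positive thrust.

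## 1 Introduction

Flatness turns motion planning into interpolation: one draws a curve in the space of flat outputs and recovers the state and the input by differentiation [6, 7, 14]. Consider a smooth system

$$\dot x=f(x,u),\qquad (x,u)\in N, \tag{1}$$

where $x$ lies in a manifold $X$, $u\in\mathbb R^m$, and the admissible set $N$ is open in $X\times\mathbb R^m$. Open conditions on finitely many derivatives of $u$ take this form after adding integrators.

Two difficulties appear on a large scale. First, one flat output need not cover the whole domain. Chang and Eun [2] handled this for the quadrotor by an atlas. Kaminski, Lévine and Ollivier [11, 12] introduced Lie-Bäcklund atlases in general, and distinguished apparent singularities, which a change of chart removes, from intrinsic ones. Their goal was *global motion planning*, that is, joining any two regular points of the infinite jet space by a trajectory.

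The second difficulty remains even within one chart: the flat output is not free. The position of a car must have nonzero velocity, and that of a quadrotor must avoid free fall. Planning still requires solving differential inequalities. One would like a single transformation that puts *all* admissible trajectories in bijection with *all* curves in some manifold. Globally defined parametrizations are generally regarded as too much to expect (see [1, Remark 2.6]).

We show that such a transformation exists as soon as the second difficulty can be solved chart by chart. A chart is *complete* if its image contains all jets over its time interval. A system is *completely flat* if it has a finite atlas of complete charts, or more generally one of finite type (Definition 2). Our main result, Theorem 1, states that the following properties are equivalent, each being understood after adding finitely many inputs that do not act on (1):

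- the system is completely flat;
- it is globally Lie-Bäcklund equivalent to $\dot y=v$, with $v$ free and $y$ in some open subset $O$ of a Euclidean space;
- the same holds, up to a Euclidean factor, for every such $O$ that is homotopy equivalent to $N$.

Nothing is assumed about the overlaps of the charts or their transition maps. In particular, a completely flat system with contractible $N$ becomes globally equivalent to an unconstrained linear system.

The transformations are $C^\infty$ and depend on time, whereas those of [11] are meromorphic and time-invariant. Time dependence is unavoidable already for the car. They involve finitely many derivatives near each point, but we obtain no uniform bound on this number.

Global linearization by static feedback was studied in [3]. Welde, Kvalheim and Kumar [22] construct flat outputs with values in Lie groups. Their inverses may have singularities, and a nontrivial bundle prevents them from being global for the quadrotor. Smale [21] determined the weak homotopy type of spaces of regular curves, which does not provide a bijection given by differential operators. Theorem 1 is a counterpart, for the infinite-dimensional manifolds of [11], of the homotopy classification of Hilbert manifolds [4, 9]. Those proofs do not apply, since our maps must preserve the Cartan field.

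Several ideas are borrowed from topology. The overall plan, embedding each space into the other and passing to a limit, is Mazur's [15]. We also use the oscillating hypersurfaces of holonomic approximation [5], the composition of sprays [8], and the rescaling argument for tubular neighborhoods [10]. The specific difficulty is that a cutoff depending on some derivatives creates errors involving higher derivatives, which are unbounded. Lemma 1 overcomes it.

Section 2 introduces complete charts and proves Theorem 1 and its consequences for classification and planning. Section 3 treats the examples and gives an obstruction to completeness. Section 4 contains concluding remarks.

## 2 Complete Atlases and Global Flat Outputs

We associate to (1) the space $\mathfrak X=\mathbb R\times N\times\mathbb R^m_\infty$, with coordinates $(t,x,u,\dot u,\dots)$, the product topology, and the Cartan field

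$$\tau=\frac{\partial}{\partial t}+f\frac{\partial}{\partial x}+\sum_{j\ge0}u^{(j+1)}\frac{\partial}{\partial u^{(j)}} .$$

A function is *smooth* if it is locally a $C^\infty$ function of finitely many coordinates. A *morphism* is a smooth map preserving $t$ and $\tau$. Invertible morphisms are the Lie-Bäcklund isomorphisms, denoted by $\cong$. They preserve the number of inputs [7].

A *diffiety* will mean a space isomorphic to an open subset of some $\mathfrak X$. An *embedding* always means an isomorphism onto an open subset. Products are taken over the time axis, and all continuous maps and homotopies between diffieties preserve $t$. A map is *over* $B$ if it commutes with the projections to $B$.

For a manifold $O$, let $J(O)$ be the diffiety of jets of all curves in $O$. The trivial system is $\mathbb A^d=J(\mathbb R^d)$, and adding $k$ inputs replaces $\mathfrak X$ by $\mathfrak X\times\mathbb A^k$. A morphism into $\mathbb A^d$ is the same thing as $d$ smooth functions, and we write only these functions. An inequality such as $s>0$ restricts the value of $s$ and leaves its derivatives free.

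We write $|\cdot|$ for the maximum norm. We fix a smooth nondecreasing function $\sigma$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Three elementary facts will be used.

**(F1)** Diffieties are metrizable, second countable and locally connected, and they have smooth partitions of unity. Hence every locally bounded function is dominated by a smooth one. Let $G\subset S$ be open. Dominating the inverse distance to $S\setminus G$ gives a *boundary function*: a smooth $\Lambda\geq 0$ on $G$ whose sets $\{\Lambda\le c\}$ are closed in $S$. It can be made zero on any closed subset of $S$ contained in $G$.

**(F2)** Let an open subset of $S\times\mathbb R$ have nonempty intervals as fibers over $S$. The corresponding subset of $S\times\mathbb A^1$ is isomorphic to $S\times\mathbb A^1$ by a map $(z,s)\mapsto(z,w(z,s))$ with $\partial w/\partial s>0$. To obtain $w$, integrate from a smooth section a smooth function dominating both $1$ and the inverse distance to the ends of the fiber. In particular, for smooth $\kappa:S\to\mathbb R^q$ and $\varepsilon:S\to(0,\infty)$, the subset $\{|a-\kappa|<\varepsilon\}$ of $S\times\mathbb A^q$ is isomorphic to $S\times\mathbb A^q$ over $S$.

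**(F3)** The linearization $P_z(g)=\sum_j(\partial g/\partial z^{(j)})\tau^j$ obeys the chain rule. A square matrix of such operators is *unimodular* if it has an inverse of the same kind, with smooth coefficients and locally finite degree. An embedding over $B$ between open subsets of $B\times\mathbb A^n$ has a unimodular linearization. A unimodular $n\times n$ matrix on $S$ defines an automorphism of $S\times\mathbb A^n$.

### 2.1 Complete Charts

**Definition 1.** A *complete chart* of a diffiety with $m$ inputs is an isomorphism from an open subset onto $\{t\in I\}\subset\mathbb A^m$, where $I$ is an open interval.

On an ordinary manifold, any chart can be shrunk and reparametrized so as to be onto. This fails here. By Proposition 5 below, $\{|\dot y|<1\}\subset\mathbb A^1$ has no complete chart.

**Definition 2.** A diffiety is *completely flat*, or has an atlas of complete charts *of finite type*, if it is covered by finitely many open sets $V_1,\dots,V_p$ such that each connected component of each $V_i$ lies in the domain of a complete chart.

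This property is preserved by isomorphisms, by adding inputs and by finite unions of open subsets.

**Remark 1.** Suppose that, for a fixed $k$, every point of $\mathbb R\times N$ has a neighborhood whose preimage in $\mathfrak X\times\mathbb A^k$ lies in the domain of a complete chart. Then $\mathfrak X\times\mathbb A^k$ is completely flat. Indeed, an open cover of a $d$-manifold has a refinement made of $d+1$ families of disjoint open sets. For the same reason every $J(O)$ is completely flat.

Given a cover as in Definition 2, we choose a complete chart for each component of each $V_i$, and we number these components. We also choose smooth functions

$$\kappa_i=(\chi_i,\nu_i),\qquad \chi_i\geq 0,\quad \operatorname{supp}\chi_i\subset V_i,\quad \max_i\chi_i=1, \tag{2}$$

such that, on $\{\chi_i>0\}$, the value of $\nu_i$ is the number of the component.

### 2.2 From Continuous Maps to Morphisms

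We first construct a hypersurface along which some function behaves like a clock that has just been reset.

**Lemma 1.** *Let $\alpha$ be a smooth function on a diffiety $S$. Let $\mathcal N\subset S\times\mathbb A^1$ be an open set containing $(z,(0,1,0,0,\dots))$ for every $z\in S$. There are smooth functions $\phi:S\to(-2,2)$ and $\delta:S\to\mathbb R$ such that $(z,(\delta,\tau\delta,\dots)(z))\in\mathcal N$ at every point $z$ of $\Gamma=\{\alpha=\phi\}$.*

*Proof.* Call a function $g(t,a)$ of two real variables *$k$-slow* at a point if $g-t$ and all partial derivatives of $g$ of orders $1,\dots,k$ are at most $1/k$ in absolute value there.

For $j\ge1$, $\tau^jg(t,\alpha)$ is a linear combination of partial derivatives of $g$ of orders $1,\dots,j$, with locally bounded coefficients. Since $\mathcal N$ is open, there is a locally bounded function $k(z)\ge|t|$ with the following property. If $k\geq k(z)$ and $g$ is $k$-slow at $(t,\alpha(z))$, then $t-g(t,\alpha)$ satisfies the required condition at $z$.

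Put $\varsigma(a)=2\sigma(a+\frac12)-1$. For $\lambda>0$, define on the band $|a-\sin\lambda t|<\frac12$

$$g_\lambda(t,a)=\frac\pi\lambda\Big(j+\frac{(-1)^j}{2}\varsigma(a)\Big)\quad\text{if }|\lambda t-j\pi|\le\frac\pi2,\ j\in\mathbb Z .$$

Consecutive formulas agree near their junctions in the band, so $g_\lambda$ is smooth. Choose $L_k$ increasing to infinity such that $g_\lambda$ is $2k$-slow on its band whenever $\lambda\ge L_k$.

We must now let $\lambda$ vary with $z$ without differentiating it. Set

$$g_{\lambda,\lambda'}=g_\lambda+\sigma\big(32(a-\sin\lambda t)-1\big)(g_{\lambda'}-g_\lambda).$$

This equals $g_\lambda$ near the curve $a=\sin\lambda t$, and $g_{\lambda'}$ near the curve $a=\sin\lambda t+\frac18$. Subdivide each $[L_k,L_{k+1}]$ finely enough. By uniform continuity, we obtain an increasing sequence $(\lambda_i)_{i\geq1}$ and integers $k_i\to\infty$ such that, on

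$$D_i=\{|t|\le k_i,\ |a-\sin\lambda_it|\le\tfrac14\},$$

we have $|\sin\lambda_{i+1}t-\sin\lambda_it|\le\frac18$, and both $g_{\lambda_i,\lambda_{i+1}}$ and $g_{\lambda_{i+1}}$ are defined and $k_i$-slow.

By (F1), choose a smooth $\ell\ge2$ on $S$ such that $k_i\ge k(z)$ for all $i\ge\ell(z)-1$. Define $\phi$, and a function $h$ near $\Gamma$, as follows.

- As $\ell$ goes from $i$ to $i+\frac12$, $\phi$ goes from $\sin\lambda_it$ to $\sin\lambda_it+\frac18$, and $h=g_{\lambda_i,\lambda_{i+1}}(t,\alpha)$.
- As $\ell$ goes from $i+\frac12$ to $i+1$, $\phi$ goes from $\sin\lambda_it+\frac18$ to $\sin\lambda_{i+1}t$, and $h=g_{\lambda_{i+1}}(t,\alpha)$.

Here $\phi$ moves by convex combinations, with coefficients that are smooth in $\ell$ and constant near the endpoints.

At a point of $\Gamma$ with $\ell\in[i,i+1]$, we have $(t,\alpha)\in D_i$. Consecutive formulas for $h$ agree near the points of $\Gamma$ where they meet. Thus, near each point of $\Gamma$, $h$ is a single sufficiently slow function of $(t,\alpha)$, in which $\ell$ does not appear. Take $\delta=t-h$ near the closed set $\Gamma$ and extend it by a cutoff. ∎

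**Proposition 1.** *Let $\mathcal P\subset\mathbb A^n$ be open and completely flat. Let $g:S\to\mathcal P$ be a continuous map that is a morphism near a closed set $C\subset S$. Then some morphism $S\to\mathcal P$ equals $g$ near $C$.*

*Proof.* We use induction on the number $p$ of sets $V_i$ needed to cover $g(S)$. If $p=1$, each component of $S$ is mapped into one complete chart. In this chart, $g$ is given near $C$ by $n$ smooth functions, which we extend by a cutoff. The result takes values in the chart because the chart is complete.

For $p>1$, put $V'=V_1\cup\dots\cup V_{p-1}$ and choose a smooth $\alpha$ such that

$$g(\{\alpha\le3\})\subset V',\qquad g(\{\alpha\ge-3\})\subset V_p. \tag{3}$$

For a jet $\xi$, put $\|\xi\|=\max_j\min(|\xi^{(j)}|,2^{-j})$. The inequality $\|\xi\|<\varepsilon$ is convex and involves only the orders $j$ with $2^{-j}\ge\varepsilon$. Choose a continuous $\varepsilon>0$ on $S$ such that (3) holds for every $g'$ with $\|g'-g\|<\varepsilon$.

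Let $y_*:S\to\mathbb A^n$ be a morphism equal to $g$ near a closed neighborhood $C'$ of $C$. Cover $S$ by open sets $S_\beta$, equipped with morphisms $y_\beta:S\to\mathbb A^n$ and integers $r_\beta$, such that $\|y_\beta-g\|<\varepsilon$ and $2^{-r_\beta}<\varepsilon$ on $S_\beta$. Around points of $C'$, take $y_\beta=y_*$. Elsewhere, take a polynomial in $t$ and choose $S_\beta$ disjoint from $C'$.

Let $(\rho_\beta)$ be a subordinate partition of unity. For a smooth function $\delta$, set

$$\rho_\beta^\delta=\sum_{j=0}^{r_\beta}\frac{(-\delta)^j}{j!}\tau^j\rho_\beta,\qquad y=y_*+\sum_\beta\rho_\beta^\delta\,(y_\beta-y_*).$$

Consider a point where the jet of $\delta$ is $(0,1,0,\dots)$. There $\rho^\delta_\beta=\rho_\beta$ and, by the Leibniz formula, $\tau^j\rho_\beta^\delta=0$ for $1\le j\le r_\beta$. Hence $\tau^jy=\sum_\beta\rho_\beta\,\tau^jy_\beta$ whenever $2^{-j}\ge\varepsilon$, and so $\|y-g\|<\varepsilon$.

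This inequality is an open condition on the point and the jet of $\delta$. By Lemma 1, we can choose $\delta$ so that it holds on, and therefore near, a set $\Gamma=\{\alpha=\phi\}$ with $|\phi|<2$.

A pointwise convex combination of the jets $y$ and $g$ now gives a continuous $g'$ that satisfies (3), equals $y$ near $\Gamma$ and equals $g$ near $C$. Apply the induction hypothesis to $g'$ on $\{\alpha<3\}$ and on $\{\alpha>-3\}$, relative to $C\cup\Gamma$. Use the first morphism on $\{\alpha\le\phi\}$ and the second on $\{\alpha\ge\phi\}$. They agree near $\Gamma$. ∎

### 2.3 Open Embeddings

The results of this subsection do not use completeness. They produce a single chart, with no control on its image.

**Lemma 2.** *Let $G\subset B\times\mathbb A^d$ be open. Let $e=(e',e''):G\times\mathbb A^n\to(B\times\mathbb A^d)\times\mathbb A^n$ be an embedding over $B$ such that*

$$e(\xi,0)=(\xi,0),\qquad P_\zeta(e'')(\xi,0)=I. \tag{4}$$

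*Let $\lambda\ge0$ be a function on $B$ all of whose positive powers are smooth. Then*

$$e_\lambda(\xi,\zeta)=\big(e'(\xi,\lambda\zeta),\ \lambda^{-1}e''(\xi,\lambda\zeta)\big),$$

*extended by the identity where $\lambda=0$, is an embedding over $B$ satisfying (4).*

*Proof.* Where $\lambda>0$, $e_\lambda$ is conjugate to $e$. It is injective on every fiber over $B$. It remains to show that it is a local isomorphism at the points where $\lambda=0$.

Writing $\lambda$ as a high power of a smooth function shows that each $\tau^j\lambda$ is a smooth multiple of $\lambda^{2/3}$. Thus the whole jet of $\lambda\zeta$ vanishes where $\lambda=0$. Moreover, each $(\tau^i\lambda)(\tau^j\lambda)/\lambda$ extends smoothly, with zero jet at those points.

By (4) and Taylor's formula, $e''(\xi,\zeta)-\zeta$ is, locally near the zero jet, a quadratic expression in finitely many derivatives of $\zeta$ with smooth coefficients. So $e_\lambda$ is a smooth morphism and satisfies (4). The inverse $e^{-1}$ is defined near $G\times\{0\}$ and also satisfies (4). Hence $(e^{-1})_\lambda$ is a smooth local inverse of $e_\lambda$. ∎

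**Proposition 2.** *Let $F$ be a smooth $\mathbb R^{n-d}$-valued function on an open subset of $B\times\mathbb A^n$, and let $Y=\{\tau^jF=0,\ j\ge0\}$. Suppose that $Y$ is covered by finitely many open sets $Y_i$, with smooth functions $\psi_i$ defined near $Y_i$, such that:*

*(a) $\psi_i$ embeds $Y_i$ into $B\times\mathbb A^d$ over $B$;*

*(b) the matrix $L_i=\begin{pmatrix}P(F)\\-P(\psi_i)\end{pmatrix}$ of linearizations along $\mathbb A^n$ is unimodular on $Y_i$.*

*Then, for some $k$, $Y\times\mathbb A^k$ embeds into $B\times\mathbb A^{d+k}$ over $B$.*

*Proof.* We omit the point of $B$ from the notation and write $\varphi_i$ for the inverse of $\psi_i$ on $Y_i$. Choose smooth $\chi_i\geq0$ on $Y$, supported in $Y_i$, with $\max_i\chi_i=1$. We may replace $B$ by $B\times\mathbb A^q$, and $Y$ by an open subset of $Y\times\mathbb A^q$ as in (F2). We do so twice.

First, add a variable $w$. Let $\Lambda_i'$ and $\Lambda_i$ be boundary functions for the domains of $\psi_i$ and $\varphi_i$. Then $\sigma(w-\Lambda_i')\psi_i$ and $\sigma(w-\Lambda_i)\varphi_i$ extend smoothly by zero. Restrict $Y$ to $w>\Lambda$, where $\Lambda$ is smooth and exceeds $1+\Lambda'_i$ and $1+\Lambda_i\circ\psi_i$ on $\operatorname{supp}\chi_i$. After shrinking $Y_i$ to $\{\chi_i>0\}$, we may thus assume that $\psi_i$ and $\varphi_i$ are defined everywhere.

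Second, add variables $\theta_i$ and restrict $Y$ to $|\theta_i-\chi_i|<\frac14$. Then $\{\theta_i>\frac14\}\subset Y_i$, and the sets $\{\theta_i>\frac34\}$ cover $Y$.

Put $\hat P=\operatorname{diag}(P(F),I_d)$. A *tube* over an open set $Y'\subset Y$ is an embedding $T:Y'\times\mathbb A^n\to B\times\mathbb A^n\times\mathbb A^d$ over $B$ such that

$$T(y,0)=(y,0),\qquad \hat P\,P_\beta(T)(y,0)=I,$$

where $\beta$ is the variable in $\mathbb A^n$. It suffices to construct a tube over $Y$.

The map

$$\Theta_i(\xi,\zeta)=\big(\varphi_i(\xi)+\zeta,\ \xi-\psi_i(\varphi_i(\xi)+\zeta)\big)$$

is a composition of triangular maps, hence an isomorphism $B\times\mathbb A^d\times\mathbb A^n\to B\times\mathbb A^n\times\mathbb A^d$. Along $\psi_i(Y_i)\times\{0\}$ it satisfies

$$\hat P\,P_\xi(\Theta_i)=0,\qquad \hat P\,P_\zeta(\Theta_i)=L_i .$$

Set $H_i(y,\beta)=(\psi_i(y),L_i^{-1}\beta)$. These identities show that an embedding $T$ over $B$ is a tube over $Y'\subset Y_i$ exactly when $\Theta_i^{-1}TH_i^{-1}$ satisfies (4). In particular, $\Theta_iH_i$ is a tube over $Y_i$.

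Suppose that $T$ is a tube over $Y'=\bigcup_{j<i}\{\theta_j>\frac34\}$. Choose $\lambda=\lambda(\theta_i)$ as in Lemma 2, equal to $1$ for $\theta_i\le\frac13$ and to $0$ for $\theta_i\ge\frac23$. Use

- $T$ over $Y'\cap\{\theta_i<\frac13\}$;
- $\Theta_i\,(\Theta_i^{-1}TH_i^{-1})_\lambda\,H_i$ over $Y'\cap\{\theta_i>\frac14\}$;
- $\Theta_iH_i$ over $\{\theta_i>\frac34\}$.

These tubes agree on overlaps. Their domains are unions of fibers over $B$, so the glued map is injective. It is a tube over $Y'\cup\{\theta_i>\frac34\}$, and induction on $i$ ends the proof. ∎

**Lemma 3.** *If $\mathfrak X$ is completely flat, then $\mathfrak X\times\mathbb A^k$ embeds into $\mathbb A^{m+k}$ for some $k$.*

*Proof.* View $X$ as a submanifold of $\mathbb R^D$, and let $\pi$ be the normal projection of a tubular neighborhood onto $X$. On the set where $(\pi(z),u)\in N$, put

$$F=\tau\pi(z)-f(\pi(z),u)+z-\pi(z).$$

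Its tangential part is the system equation, and its normal part defines $X$. So $\mathfrak X=\{\tau^jF=0,\ j\ge0\}\subset\mathbb A^{D+m}$, and the $\tau^jF$ complete the coordinates of $\mathfrak X$ to local coordinates of $\mathbb A^{D+m}$. Consequently, along $\mathfrak X$, the linearization of a function vanishing on $\mathfrak X$ is $CP(F)$ for a unique operator $C$.

Let $\psi$ be a chart, with its $m$ defining functions extended to a neighborhood, and let $\varphi$ be its inverse. Applying the last observation to $\mathrm{id}-\varphi\psi$ gives

$$I=P(\varphi)P(\psi)+CP(F).$$

We also have $P(F)P(\varphi)=0$ and $P(\psi)P(\varphi)=I$. Multiplying the displayed identity by $P(F)$ and by $P(\psi)$, and using uniqueness, gives $P(F)C=I$ and $P(\psi)C=0$. This proves (b).

With the notation (2), take $B=\mathbb A^p$, with variables $c_i$, and $Y=\{|c_i-\nu_i|<\frac14\text{ for all }i\}\subset B\times\mathfrak X$. On $Y_i=\{\chi_i>0\}$, the variable $c_i$ determines the component of $V_i$. The charts of these components therefore define a map satisfying (a). Apply Proposition 2 and (F2). ∎

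### 2.4 Reversing an Embedding

We now use completeness to center a copy of the whole trivial system at every point.

**Lemma 4.** *Let $\mathcal P\subset\mathbb A^n$ be open and completely flat. After replacing $\mathcal P$ by some $\mathcal P\times\mathbb A^l$, and $n$ by $n+l$, there is an embedding $(y,\mu)\mapsto(y,E(y,\mu))$ of $\mathcal P\times\mathbb A^n$ into $\mathcal P\times\mathcal P$ with*

$$E(y,0)=y,\qquad P_\mu(E)(y,0)=I.$$

*Proof.* Let $z\in\mathcal P$ and $\mu\in\mathbb A^n$, and let $a=(a',a'')\in\mathbb A^2$ satisfy $|a-\kappa_i(z)|<\frac14$. Define

$$g_i(z,a,\mu)=\begin{cases}z&\text{if }a'<\frac12,\\ \psi^{-1}\big(\psi(z)+\sigma(a'-\tfrac12)\mu\big)&\text{if }a'>\frac14.\end{cases}$$

In the second case $z\in V_i$, and $\psi$ is the complete chart of its component, which is determined by $a''$. Therefore $z\mapsto g_i$ is an embedding over $(a,\mu)$. Where $a'>\frac12$, the map $\mu\mapsto g_i$ is an embedding over $(z,a)$.

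Let $\mathcal D$ be the set of $(y,a_1,\mu_1,\dots,a_p,\mu_p)$ for which the sequence

$$z_0=y,\qquad z_i=g_i(z_{i-1},a_i,\mu_i)$$

is defined. By repeated use of (F2), $\mathcal D\cong\mathcal P\times\mathbb A^{p(n+2)}$ over $\mathcal P$. The sets $Y_i=\{a_i'>\frac12\}$ cover $\mathcal D$. Otherwise, at some point all $z_i$ would equal $y$, and an index with $\chi_i(y)=1$ would give $a_i'>\frac34$.

Let $\psi_i$ list all the $a_j$ and $\mu_j$ except $\mu_i$. On $Y_i$, the two embedding properties allow us to replace the variable $\mu_i$ by $z_i$, then by $z_{i+1}$, and so on. Hence $(z_p,\psi_i)$ is an embedding over $y$.

Proposition 2 thus applies with $B=\mathcal P\times\mathcal P\ni(y,y')$ and $F=z_p-y'$, whose zero set is $\mathcal D$. It gives an embedding

$$\mathcal P\times\mathbb A^{n+l}\to\mathcal P\times\mathcal P\times\mathbb A^l,\qquad (y,\mu)\mapsto(y,E_1,E_2),$$

with $E_1=z_p$. Translate $\mu$ by a function of $y$ so that $\mu=0$ corresponds to $a_i=\kappa_i(y)$ and $\mu_i=0$. Then $E_1(y,0)=y$. For $b\in\mathbb A^l$, put

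$$E((y,b),\mu)=\big(E_1(y,\mu),\ b+E_2(y,\mu)-E_2(y,0)\big).$$

Its linearization in $\mu$ at $0$ is unimodular by (F3). A linear change of $\mu$ makes it the identity. ∎

**Proposition 3.** *Let $\mathcal P\subset\mathcal Q$ be open subsets of $\mathbb A^n$. Suppose that $\mathcal P$ is completely flat and that the inclusion is a homotopy equivalence. For some $k$, there are an open subset $\mathcal W$ of $\mathcal P\times\mathbb A^1\times\mathbb A^k\ni(y,s,\mu)$ containing $\{s\ge0\}$ and an isomorphism*

$$\mathcal W\cong\mathcal Q\times\mathbb A^1\times\mathbb A^k .$$

*On $\{s>0\}$, it has the form $(y,s,\mu)\mapsto(y,w(y,s),\mu)$, where $w$ increases to $+\infty$ with $s$. The inclusion of $\mathcal W$ is a homotopy equivalence.*

*Proof.* Let

$$\mathcal M=\{(y,s)\in\mathcal Q\times\mathbb A^1:\ y\in\mathcal P\ \text{ or }\ s<-4\}.$$

By (F2), a map $(y,s)\mapsto(y,w(y,s))$ identifies $\mathcal M$ with $\mathcal Q\times\mathbb A^1$. After multiplying $\mathcal P$, $\mathcal Q$ and $\mathcal M$ by $\mathbb A^l$, we have the map $E$ of Lemma 4.

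There is a continuous map $\mathcal M\to\mathcal P$ equal to $y$ for $s\ge-2$. To construct it, use a homotopy inverse of the inclusion for $s\le-3$ and a homotopy to the identity in between. Proposition 1 then gives a morphism $r:\mathcal M\to\mathcal P$ equal to $y$ for $s\ge-1$.

Let $\lambda(s)=e^{1/s}$ for $s<0$ and $\lambda(s)=0$ otherwise. On $\mathcal M\times\mathbb A^n$ define

$$(y,s,\mu)\longmapsto\Big(z,\ s,\ \frac{z-y}{\lambda(s)}\Big),\qquad z=E\big(r(y,s),\lambda(s)\mu\big). \tag{5}$$

On $\{s<0\}$ this is an embedding. Indeed, it is the embedding $(y,s,\mu)\mapsto(y,s,z)$ followed by an invertible linear change of $(y,z)$.

On $\{s>-1\}$, it is obtained by applying Lemma 2 to $(y,\mu)\mapsto(y,E(y,\mu)-y)$ and composing with $(y,\zeta)\mapsto(y+\lambda\zeta,\zeta)$. It is therefore an embedding there too, once extended by the identity on $\{s\ge0\}$.

Since it preserves $s$, (5) is an embedding of $\mathcal M\times\mathbb A^n$ into $\mathcal P\times\mathbb A^1\times\mathbb A^n$. Let $\mathcal W$ be its image. The inclusion $\{s>0\}\subset\mathcal W$, followed by the projection to $\mathcal Q$, is $(y,s,\mu)\mapsto y$. So it is a homotopy equivalence. The inclusion of $\{s>0\}$ in the whole product is one as well, and the last assertion follows. ∎

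### 2.5 Global Flat Outputs

The next lemma turns interlaced embeddings into an isomorphism. It is a variant of the arguments of [13, 15], arranged like the construction of basins of attraction in [17].

**Lemma 5.** *Let $\mathcal Z=\mathcal Z'\times\mathbb A^1$, with last variable $s$. Let $\mathcal W\subset\mathcal Z$ be open and isomorphic to $\mathcal W'\times\mathbb A^1$, with last variable $v$. If*

$$\{v>0\}\subset\{s>1\},\qquad \{s\ge0\}\subset\mathcal W,$$

*then $\mathcal W\times\mathbb A^1\cong\mathcal Z\times\mathbb A^1$.*

*Proof.* Let $w$ be the new variable. Choose a boundary function $\Lambda$ for $\mathcal W\subset\mathcal Z$ vanishing on $\{s\ge0\}$, and put $w'=w-\Lambda$. We use three diffeomorphisms.

- The map $a$ of the $(v,w')$-plane is $w'\mapsto w'+\sigma(w'+1)(2+v^2)$ followed by $v\mapsto v+\sigma(w')w'$. It is the identity for $w'\le-1$, never decreases $w'$, and sends $\{w'>0\}$ into $\{v>0,\ w'>1\}$.
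- The map $b$ of the $(s,w)$-plane is $w\mapsto w+\sigma(1-s)(1+s^2)$ followed by the inverse of $s\mapsto s-\sigma(1-s)(1+w^2)$. It is the identity for $s\ge1$, never decreases $w$, and sends $\{w>0\}$ into $\{s>0,\ w>0\}$.
- The map $c$ of the line is increasing, is the identity on $[1,\infty)$, moves every other point to the right, and satisfies $c(-1)>0$.

The automorphism of $\mathcal W\times\mathbb A^1$ induced by $a$ extends by the identity to $\mathcal Z\times\mathbb A^1$, because $\{w'\ge-1\}$ is closed there. Let $c_w$ and $c_{w'}$ denote $c$ acting on $w$ and on $w'$. Define automorphisms of $\mathcal W\times\mathbb A^1$ and $\mathcal Z\times\mathbb A^1$ by

$$\gamma_{\mathcal W}=a\circ c_{w'},\qquad \gamma_{\mathcal Z}=a\circ b\circ c_w .$$

Both equal $a$ on the open set $V=\{s>1,\ w>1\}$. Also $a(\{w'>0\})\subset V$, so both send $V$ into itself.

Every forward orbit of $\gamma_{\mathcal W}$ reaches $\{w'>0\}$, and then $V$. For $\gamma_{\mathcal Z}$, a point with $w\ge-1$ is sent by $b\circ c_w$ into $\{s>0,\ w>0\}$, where $w'=w$. It is then sent into $V$ by $a$. For any other point, $b\circ c_w$ raises $w$ at least to $c(w)$, and $a$ either fixes the result or sends it into $\{w'>-1\}\subset\{w>-1\}$. So every forward orbit of $\gamma_{\mathcal Z}$ also reaches $V$.

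Near any given point, $\gamma_{\mathcal W}^{-j}\gamma_{\mathcal Z}^{\,j}$ is therefore defined and independent of $j$ for large $j$. This defines a morphism $\mathcal Z\times\mathbb A^1\to\mathcal W\times\mathbb A^1$. Its inverse is given in the same way by $\gamma_{\mathcal Z}^{-j}\gamma_{\mathcal W}^{\,j}$. ∎

We can now prove the main result. Recall that isomorphisms are smooth, time-varying and of locally finite order.

**Theorem 1.** *For system (1), the following conditions are equivalent.*

*(i) For some $k$, $\mathfrak X\times\mathbb A^k$ is completely flat.*

*(ii) For some $k$ and some open $O\subset\mathbb R^{m+k}$, we have $\mathfrak X\times\mathbb A^k\cong J(O)$.*

*(iii) For every open $O\subset\mathbb R^q$ homotopy equivalent to $N$, there is a $k$ such that $\mathfrak X\times\mathbb A^k\cong J(O\times\mathbb R^{m+k-q})$.*

*Proof.* Taking for $O$ a tubular neighborhood of $N$ shows that (iii) implies (ii). Remark 1 shows that (ii) implies (i).

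Assume (i), and include the $k$ inputs in $u$. By Lemma 3, some $\mathfrak X\times\mathbb A^{k'}$ is an open subset of a trivial system $\mathbb A^{n}$. Choose a smooth homotopy equivalence $\varpi:N\to O$, and a smooth $\varepsilon>0$ on $N$ such that $|a-\varpi|<\varepsilon$ implies $a\in O$. Put

$$\mathcal P=\{|a-\varpi|<\varepsilon\}\subset\mathfrak X\times\mathbb A^{k'}\times\mathbb A^q,\qquad \mathcal Q=\mathbb A^n\times J(O).$$

By (F2), $\mathcal P\cong\mathfrak X\times\mathbb A^{k'+q}$. The open inclusion $\mathcal P\subset\mathcal Q$ is a homotopy equivalence, and both sets are completely flat.

Apply Proposition 3. It gives $\mathcal P_1=\mathcal P\times\mathbb A^{1+k_1}$, with a distinguished variable $s_1$, and an open subset $\mathcal Q_1\cong\mathcal Q\times\mathbb A^{1+k_1}$ containing $\{s_1\ge0\}$. The inclusion $\mathcal Q_1\subset\mathcal P_1$ again satisfies the hypotheses of Proposition 3. A second application gives

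$$\{s\ge0\}\subset\mathcal W\subset\mathcal Z=\mathcal Q_1\times\mathbb A^{1+k_2},\qquad \mathcal W\cong\mathcal P_1\times\mathbb A^{1+k_2}.$$

In the coordinates $(y,w,\mu)$ of the last product, the set $\{s>1\}$ is $\{y\in\mathcal Q_1,\ w>w(y,1)\}$. Choose a smooth $\Lambda$ on $\mathcal P_1$ equal to $w(y,1)$ on $\{s_1\ge1\}$, and put

$$\xi=s_1-1,\qquad \eta=w-\Lambda(y),\qquad v=\xi+\eta-\sqrt{1+(\xi-\eta)^2}.$$

Replacing $(s_1,w)$ by $(\xi-\eta,v)$ writes $\mathcal W$ as a product with last variable $v$. If $v>0$, then $\xi>0$ and $\eta>0$, so $s>1$. Lemma 5 gives $\mathcal W\times\mathbb A^1\cong\mathcal Z\times\mathbb A^1$, which is (iii). ∎

**Corollary 1.** *Two systems satisfying (i) become isomorphic, after adding finitely many inputs to each, if and only if their admissible sets are homotopy equivalent. In particular, such a system becomes isomorphic to a trivial system if and only if $N$ is contractible.*

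*Proof.* The space $\mathfrak X\times\mathbb A^k$ has the homotopy type of $N$, which gives necessity. For sufficiency, use the same $O$ in (iii) for both systems. ∎

**Corollary 2.** *Assume (i), and take $k$ and $O$ as in (ii). On every time interval, the smooth admissible trajectories of the extended system are in bijection with the smooth curves in $O$. Any finitely many points of $\mathfrak X$, with distinct times and lying over one component of $N$, lie on a common admissible trajectory.*

*Proof.* Isomorphisms map trajectories to trajectories. Give the auxiliary inputs the zero jet at the prescribed points. These points become jets of curves in one component of $O$. By Borel's theorem and connectedness, one smooth curve in $O$ realizes all of them. ∎

## 3 Applications: Forbidden Inputs, the Car and the Quadrotor

### 3.1 Linear Systems with Forbidden Inputs

Consider a controllable linear system

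$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\Omega, \tag{6}$$

with $\Omega\subset\mathbb R^m$ open. Its complete charts will consist of inputs that stay near a moving line.

**Proposition 4.** *Suppose that for every $z\in\Omega$ there is $e_0\ne0$ such that $z'+\mathbb Re\subset\Omega$ for all $(z',e)$ near $(z,e_0)$. Then (6) satisfies the condition of Remark 1 with $k=n$.*

*Proof.* Fix $t_0$ and $z$. We may assume that no component of $e_0$ is zero. Choose real numbers $\omega_j$ such that, for $i\ne j$, $\omega_i-\omega_j$ is not a difference of two eigenvalues of $A$, equal or not. Let $e(t)$ have components $e_{0,j}\exp(\omega_j(t-t_0))$.

Take a short interval $I\ni t_0$ and a small ball $\Pi$ around $0$ in $e_0^\perp$. The conditions

$$t\in I,\qquad u=z+\pi+e(t)v,\qquad \pi\in\Pi,\quad v\in\mathbb R \tag{7}$$

define an open set $U\subset\mathfrak X$, which is the preimage of a neighborhood of $\{t_0\}\times\mathbb R^n\times\{z\}$. On $U$ the system reads

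$$M(x,v)=B(z+\pi),\qquad M=(\tau-A,\ -b_0),\qquad b_0=Be(t).$$

As in [19], put $b_{j+1}=Ab_j-\dot b_j$. If a row $\eta$ annihilates every $b_j(t_0)$, analyticity gives $\eta\exp(-A(t-t_0))Be(t)\equiv0$. The terms coming from different columns of $B$ have disjoint sets of exponents, so each term vanishes. Controllability gives $\eta=0$. After shrinking $I$, we can therefore write $I_n=\sum_j b_jc_j$, with finitely many smooth rows $c_j$.

As operators, $b_{j+1}=b_j\tau-(\tau-A)b_j$. By induction, each $b_j$ has the form $MR_j$. Hence $MR=I_n$ for some operator $R$. As in the stabilization of linear systems in [16], consider

$$(x,v,\pi,\beta)\longmapsto(\xi,\pi),\qquad \xi=(x,v)+R\beta .$$

This is an isomorphism from $U\times\mathbb A^n$ onto the part of $\mathbb A^{n+1}\times J(\Pi)$ over $I$. Its inverse is determined by $\beta=M\xi-B(z+\pi)$. Since $\Pi$ is diffeomorphic to $\mathbb R^{m-1}$, we obtain a complete chart. ∎

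The hypothesis holds for the complement of any closed semialgebraic set of codimension at least two. Indeed, a generic line through $z$ misses its closure in projective space. For convex forbidden sets there is an exact answer.

**Corollary 3.** *Let $\Omega=\mathbb R^m\setminus K$, where $K$ is a nonempty proper closed convex subset. System (6) satisfies the conditions of Theorem 1 if and only if either $K$ contains no affine hyperplane, or it contains one with direction $H$ and $(A,B|_H)$ is controllable.*

*Proof.* In suitable coordinates, $K=K_0\times\mathbb R^{m-q}$, where $K_0\subset\mathbb R^q$ contains no line. The set $K$ contains a hyperplane exactly when $q=1$.

Let $q\ge2$ and $z_0\notin K_0$. Perturb a strictly separating linear form by one that is positive on the nonzero recession directions of $K_0$. We obtain $\eta$ and $c>0$ with $\eta(z-z_0)\ge c(1+|z-z_0|)$ on $K_0$. A line through $z_0$ with direction in $\ker\eta$ misses $K_0$, and so do all nearby lines. Proposition 4 applies.

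Let $q=1$. Each component of $\Omega$ is a half-space $\pm(u_1-c)>0$. If $(A,B|_H)$ is controllable, then $(\tau-A,-B|_H)$ is right invertible. The last step of the preceding proof gives a complete chart on each component.

Otherwise there is a row $\eta\ne0$ with $\eta e^{At}B|_H\equiv0$. For the first column $B_1$, the function $\eta e^{At}B_1$ is analytic and not identically zero. It thus has constant sign on some $(0,T]$. Given $x(0)$ and a component of $\Omega$, the value $\eta x(T)$ is then bounded on one side. By Corollary 2, condition (i) fails. ∎

### 3.2 Vehicle Models

The car of [11] is

$$\dot p=u(\cos\theta,\sin\theta),\qquad \dot\theta=\frac ul\tan\varphi,\qquad u\ne0,\quad |\varphi|<\frac\pi2 .$$

For each sign of $u$, the position $p\in\mathbb R^2$ identifies it with the system $\dot p\in\mathbb R^2\setminus\{0\}$. Proposition 4 applies. Writing $\mathfrak X_+$ for the car moving forward, Theorem 1 gives

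$$\mathfrak X_+\times\mathbb A^k\cong J\big((\mathbb R^2\setminus\{0\})\times\mathbb R^k\big)$$

for some $k$. Every curve in this fixed open set, even one that stops or reverses, describes a forward motion with nonzero speed. Every such motion, together with its auxiliary inputs, is obtained exactly once.

One may also confine $p$ to an arbitrary open set $D\subset\mathbb R^2$. Over a disc in $D$, a diffeomorphism onto the plane gives back the system $\dot p\ne0$. Hence Remark 1 still applies, and the homotopy type is now $D\times\mathbb S^1$.

**Remark 2.** These isomorphisms cannot be time-invariant. Such a map would send constant curves to equilibria, and the moving car has none.

The differential-drive robot has $\dot\theta=\omega$ instead of the steering equation. We admit all $(u,\omega)\ne(0,0)$, including turning on the spot. The point $p'=p+(-\sin\theta,\cos\theta)$ satisfies $\dot p'=(u-\omega)(\cos\theta,\sin\theta)$. Thus the four open sets $\{\pm u>0\}$ and $\{\pm(u-\omega)>0\}$ are each isomorphic to $\mathfrak X_+$, and they cover the system. Theorem 1 applies, with the homotopy type of a two-dimensional torus.

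The quadrotor with positive thrust is

$$\ddot p=c\,Re_3-ge_3,\qquad \dot R=R\hat\omega,\qquad c>0,\quad R\in SO(3).$$

Its position obeys a double integrator whose input lies in $\mathbb R^3\setminus\{-ge_3\}$. The attitude $R$ lifts the thrust direction to the circle bundle $SO(3)\to\mathbb S^2$. The set of pairs $(t,u)$ in (7) is contractible, so this bundle is trivial over it.

The part of the quadrotor over $U$ is therefore $U\times J(\mathbb S^1)$, which is covered by two copies of $U\times\mathbb A^1$. Remark 1 applies. After adding inputs, the quadrotor is globally equivalent to free motion in an open set with the homotopy type of $SO(3)$. No attitude is excluded.

### 3.3 An Obstruction to Completeness

The next statement is a global form of the ruled manifold criterion [18, 20].

**Proposition 5.** *Suppose that $\dim X\ge1$ and that none of the velocity sets $\{f(x,u):(x,u)\in N\}\subset T_xX$ contains an affine line. Then $\mathfrak X\times\mathbb A^k$ has no complete chart, for any $k$.*

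*Proof.* Let $\xi$ be the state component of the inverse of a complete chart. Let $J^r$ be the space of $(t,y,\dots,y^{(r)})$ with $t\in I$, and let $J^{-1}=I$. Let $Z_r\subset J^r$ be the projection of the open set where $\partial\xi/\partial y^{(j)}\ne0$ for some $j>r$. Since $\xi$ is not a function of $t$ alone, $Z_{-1}\ne\emptyset$.

Given a closed ball $D_{r-1}\subset Z_{r-1}$, we claim that $Z_r$ meets the preimage of its interior. Otherwise $\xi$ has order at most $r$ over this interior, with $\partial\xi/\partial y^{(r)}\ne0$ somewhere. Varying $y^{(r+1)}$ then leaves $\xi$ fixed and moves $\tau\xi$ along a full line, contrary to the hypothesis.

We can thus choose closed balls $D_r\subset Z_r$, each projecting into the preceding one. By compactness, some infinite jet projects into all of them. For large $r$, however, $\xi$ has order at most $r$ on the full preimage of a neighborhood of the projection of this jet to $J^r$. That projection is then outside $Z_r$, a contradiction. ∎

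For example, the forward car with $|\varphi|<\varphi_{\max}<\pi/2$ has planar sectors of angle less than $\pi$ as velocity sets. It is flat everywhere and has a single global chart. Nevertheless, no addition of inputs makes it equivalent to free motion. Completeness cannot be replaced in Theorem 1 by the absence of intrinsic singularities.

## 4 Concluding Remarks

With auxiliary inputs and smooth time-varying transformations, an atlas of complete charts of finite type can be replaced by one flat output whose derivatives are all free. Only the homotopy type of the admissible set remains. For this class, the global motion planning problem of [11] becomes interpolation in a fixed open set.

The proof does not provide a practical formula, and it leaves three questions open. We do not know the least number of auxiliary inputs, and in particular whether the car needs any. We do not know whether the order of the transformation can be bounded uniformly. Finally, the construction relies on cutoffs and gives no analytic flat output.
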